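# Local Versus Global Representability and the 1/2 Barrier for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximizing a nonnegative submodular function within a constant factor better than $\frac12$ takes exponentially many value queries. Dobzinski and Vondrák showed that the barrier persists for succinctly represented functions, unless $NP=RP$. We study how much structure the hard functions can have. Call a function *representable* if, up to an affine term, it is a nonnegative combination of rank functions of subspace arrangements. Coverage functions, hypergraph cuts and minimum-cut functions are examples.

For every fixed $r$, we strengthen both hardness results to functions that are representable whenever they are viewed on $r$ disjoint blocks of elements. We then show that neither result extends to representable functions. For these, a randomized polynomial-time algorithm using only value queries achieves ratio $\frac12+c$, for a small absolute constant $c>0$. The same dichotomy holds at ratio $\frac34$ for welfare maximization with two agents.

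**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]

**Keywords:** Submodular maximization, symmetry gap, linear polymatroids, rank inequalities

## 1. INTRODUCTION

This paper concerns the problem $\max\{f(S):S\subseteq N\}$, where $f$ is nonnegative and submodular. The double greedy algorithm achieves a $\frac12$-approximation [2]. This is optimal in the value oracle model [5]. It is also optimal for succinctly represented functions unless $NP=RP$, by the work of Dobzinski and Vondrák [3].

The hard functions in these results are built for the purpose. In [3], such a function is specified by a Unique-SAT formula and evaluated by a list decoder. One would like to have the same hardness for functions that occur in combinatorial optimization.

Many of those functions are *representable*: up to an affine term, they are nonnegative combinations of functions $S\mapsto\dim\sum_{e\in S}V_e$, where the $V_e$ are subspaces of a vector space. The class contains coverage functions, cuts in digraphs and hypergraphs, sums of budget-additive functions, sums of ranks of linear matroids, and minimum-cut functions of networks with auxiliary nodes. We place no bound on the dimensions or on the number of summands.

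There is a local version of this property. We call $f$ *$r$-locally representable* if, for all disjoint sets $S,T_1,\dots,T_r$, the function $A\mapsto f(S\cup\bigcup_{i\in A}T_i)$ on $[r]$ is representable. Such a function obeys every inequality on $r$ disjoint sets that holds for representable functions. For $r=4$ this includes Ingleton's inequality [9].

We show that the hardness of [3, 5] extends to the local property but not to the global one.

**Theorem:** (informal) Consider unconstrained maximization of a nonnegative submodular function.

1. For all fixed $r$ and $\epsilon>0$, a $(\frac12+\epsilon)$-approximation for symmetric $r$-locally representable functions needs $2^{\Omega(|N|)}$ value queries. For succinct functions of this kind, it is impossible in polynomial time unless $NP=RP$.
2. For representable functions, a randomized polynomial-time algorithm achieves expected ratio $\frac12+c$ with $O(|N|^2)$ value queries, where $c>0$ is an absolute constant. It is not given the representation.

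### Consequences and Companion Results

**Corollary:**

1. No finite list of inequalities that are valid for representable functions, each on a fixed number of disjoint sets, removes the $\frac12$ barrier.
2. The best ratio for nonnegative representable functions with polynomially many queries lies between $\frac12+c$ and $\frac23$.
3. Welfare maximization with two monotone representable valuations has a $(\frac34+\frac c2)$-approximation using value queries. With $r$-locally representable valuations, $\frac34+\epsilon$ is hard in both senses above.

Our constant $c$ is very small, and we do not determine the exact threshold in item 2. The analysis of the algorithm does not cover general entropy functions, additional constraints, or more than two agents.

**Related work.** The closest result we know is due to Filmus, Schwartz and Smal [7]. They obtain ratio $0.7533$ for coverage functions under the constraint $|S|\le|N|/2$, where $\frac34$ is optimal for general monotone submodular functions. They apply semidefinite programming to the points covered by exactly two sets. We also look for a graph inside the instance. In a subspace arrangement, however, no graph is given, and even in a nearly tight instance all pairwise intersections can be zero. We know of no earlier ratio above $\frac12$ for representable functions, even with the subspaces given explicitly.

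Li, Liu and Vondrák [11] showed that a variant of double greedy beats $\frac12$ when a random set is noticeably worse than half the optimum. Section 5.1 gives a stability statement in the same spirit. Austrin [1] proved Unique Games hardness of $0.695$-approximation for sums of bounded-arity submodular functions. For two agents, $\frac34$ is optimal with value queries [12], but can be beaten with demand queries [6]. Kinser [10] showed that new linear rank inequalities keep appearing as the number of subspaces grows. Our two results give an algorithmic counterpart of this fact.

### Our Approach

**Turning on the hidden cut slowly.** The hard function of [5] looks like the cut function of a complete graph on balanced sets, and like that of a complete bipartite graph elsewhere. As in Vondrák's smoothing construction [16], we spread the transition over many scales. We then decompose every $r$-block restriction into budget-additive functions, removing one pair of blocks at a time.

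**Tight instances are almost graphs.** If double greedy gets only about $\frac12$, the values of $f$ on certain random sets match those of a bipartite cut function. For representable $f$, we deduce that the space of linear relations among the $V_e$ is close to a direct sum of relations between pairs. This step uses intersections of subspaces, the "common informations" behind many rank inequalities [4]. It also uses a closure operator modeled on the principal partition [14].

**The graph cannot be hidden.** A perturbation of small dimension can obscure all the relations between pairs, but conditioning on random elements exposes them again. This resembles the pinning lemma of [13]. The graph can therefore be read from second differences of $f$, and the Goemans–Williamson algorithm [8] finds a nearly perfect cut in it.

## 2. PRELIMINARIES

We write $f(T\mid S)=f(S\cup T)-f(S)$ and $a_+=\max\{a,0\}$. A function is *affine* if it has the form $c_0+\sum_{e\in S}c_e$, with coefficients of any sign. It is *symmetric* if $f(S)=f(N\setminus S)$.

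### 2.1 Representable Functions

DEFINITION 2.1. *A rank function is a function $S\mapsto\dim V_S$, where $V_S=\sum_{e\in S}V_e$ and the $V_e$ are subspaces of a finite-dimensional vector space. A function is representable if it is an affine function plus a finite nonnegative combination of rank functions, possibly over different fields.*

We treat all summands at once. A "space" is a tuple of vector spaces, one per summand. Subspaces and linear maps are taken componentwise, and $\dim$ is the weighted sum of the dimensions. The usual dimension formulas remain valid. Every representable function then has the form
$$f(S)=c_0+\sum_{e\in S}c_e+\dim V_S .$$

A budget-additive function $\min\{B,\sum_{e\in S}w_e\}$ with nonnegative integer data is a rank function: let $V_e$ be spanned by $w_e$ generic vectors in $\mathbb Q^B$. The next lemma covers minimum-cut functions.

LEMMA 2.2. *Take a quadratic polynomial in binary variables with rational coefficients, in which every product of two variables has a nonpositive coefficient. Minimizing it over some of the variables gives a representable function of the others.*

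PROOF. Since $-ab=\min\{1,a+b\}-a-b$, direct sums express the polynomial as $\alpha h$ plus a rational affine function. Here $h$ is a rank function over $\mathbb Q$ and $\alpha>0$ is rational. We show that minimizing over one variable $e$ preserves this form.

After taking a direct sum of copies of the arrangement, we may assume that $t=-c_e/\alpha$ is an integer. If $t\le0$, omitting $e$ is always optimal. Otherwise let $W$ be spanned by $t$ generic vectors of $V_e$. Then
$$\min\{h(S),\,h(S+e)-t\}=\dim(V_S+W)-t.$$
Up to a constant, this is the rank function of the arrangement modulo $W$. □

### 2.2 Relation Codes

A *code* is a subspace $\mathcal K$ of a direct sum $\bigoplus_eW_e$. We write $\pi_e$ for the projection to coordinate $e$, and $\mathcal K_T$ for the words of $\mathcal K$ supported in $T$. The *distance* between two codes is
$$\operatorname{dist}(\mathcal K,\mathcal G)=\dim(\mathcal K+\mathcal G)-\dim(\mathcal K\cap\mathcal G).$$
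It satisfies the triangle inequality and does not increase under linear maps. It bounds $|\dim\mathcal K_T-\dim\mathcal G_T|$ for every $T$.

Let $f$ be representable in a space $V$, and let $S\subseteq N$. Put $W_e=(V_e+V_S)/V_S$ for $e\notin S$. The *relation code at $S$* is the kernel $\mathcal K$ of the summation map $\bigoplus_{e\notin S}W_e\to V/V_S$. By rank–nullity,
$$\dim\mathcal K_T=\sum_{e\in T}f(e\mid S)-f(T\mid S).\tag{1}$$
For every subspace $J\subseteq V/V_S$ we also have
$$\sum_{e\in T}\dim(W_e\cap J)\le\dim\mathcal K_T+\dim J,\tag{2}$$
because summation maps $\bigoplus_{e\in T}(W_e\cap J)$ into $J$, with kernel inside $\mathcal K_T$.

DEFINITION 2.3. *A graph code is a sum $\mathcal G=\sum_{\{u,v\}}\mathcal G^{uv}$, where $\mathcal G^{uv}$ is supported in $\{u,v\}$ and, for every $u$, the map $\bigoplus_v\mathcal G^{uv}\to W_u$ induced by $\pi_u$ is injective. Its edge weights are $g_{uv}=\dim\mathcal G^{uv}$.*

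In a graph code, $\mathcal G_T=\bigoplus_{\{u,v\}\subseteq T}\mathcal G^{uv}$. Thus $\dim\mathcal G_T$ is the weight of the edges inside $T$.

### 2.3 Hiding a Bipartition

In the hardness proofs, $N=[2n]$ and $C\subset N$ has size $n$. For $S\subseteq N$ put
$$x=\frac{|S\cap C|}n,\qquad y=\frac{|S\setminus C|}n,\qquad d=x-y,\qquad f_0(S)=(x+y)-\frac{(x+y)^2}2 .$$
The function $f_0$ does not depend on $C$, and $0\le f_0\le\frac12$.

THEOREM 2.4 ([5, 3]). *Fix $\beta>0$. Suppose that $f_C(S)$ is computable in polynomial time from $C$ and $S$, and equals $f_0(S)$ whenever $|d|\le\beta$. Consider the task of finding, with constant probability, a set with $f_C(S)>\frac12$.*

1. *For uniformly random $C$, this takes $2^{\Omega(n)}$ value queries.*
2. *The functions $f_C$ and $f_0$ have a succinct encoding, supporting polynomial-time evaluation, for which the task is impossible in polynomial time unless $NP=RP$.*

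Part 1 follows because a fixed query has $|d|>\beta$ with probability at most $2e^{-\beta^2n/2}$. Part 2 is what the proofs of Lemma 3.2 and Theorem 3.1 in [3] establish, using [15]. There, $C$ encodes the unique satisfying assignment of a formula, and list decoding recovers $C$ from any $S$ with $|d|>\beta$. An unsatisfiable formula represents $f_0$.

## 3. WARMUP: HARDNESS FOR REPRESENTABLE FUNCTIONS

We first show that a representable function can hide a bipartition if we accept a smaller gap.

THEOREM 3.1. *For every fixed $\epsilon>0$, a $(\frac23+\epsilon)$-approximation for nonnegative symmetric representable functions needs exponentially many value queries. For succinct functions of this kind, it is impossible in polynomial time unless $NP=RP$.*

PROOF. Let $\beta$ be a small positive constant, rounded up to a multiple of $1/n$. Define
$$f_C(S)=f_0(S)+\tfrac14(|d|-\beta)_+^2 .$$
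This function is nonnegative and symmetric, and $f_C(C)\ge\frac34-\frac\beta2$. By Theorem 2.4, it suffices to prove that it is representable.

The added term is half the squared distance from $(x,y)$ to the strip $|z-z'|\le\beta$. Hence
$$f_C(S)=x+y-xy+\min_{|z-z'|\le\beta}\Big(\frac{z^2+z'^2}2-zx-z'y\Big).$$
The minimum is attained at multiples of $1/(2n)$ in $[0,1]$. Encode $z$ and $z'$ in unary. Their squares are then linear in the bits, and all products of variables have nonpositive coefficients.

The validity of the encoding and the condition $|z-z'|\le\beta$ are conjunctions of implications $a\le b$ between bits. Each is enforced by adding a large multiple of $a(1-b)$. Lemma 2.2 now applies. □

## 4. INAPPROXIMABILITY FOR LOCALLY REPRESENTABLE FUNCTIONS

THEOREM 4.1. *Fix $r\ge2$ and $\epsilon\in(0,\frac12)$. A $(\frac12+\epsilon)$-approximation for nonnegative symmetric $r$-locally representable functions needs $2^{\Omega(|N|)}$ value queries. For succinct functions of this kind, it is impossible in polynomial time unless $NP=RP$.*

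The blocks $T_i$ may have very different sizes, so we need a criterion for representability that tolerates many scales. For a function $g$ on subsets of $[r]$, let $\Delta_i$ denote the difference in coordinate $i$, and put $K_{ij}=-\Delta_i\Delta_jg$.

LEMMA 4.2. *Let $0\le\delta_1\le\dots\le\delta_r$ and $0\le2^{r^3}\nu\le\mu$. Suppose that, at all arguments,*
$$K_{ij}\ge\mu\,\delta_i\delta_j\quad(i<j),\qquad|\Delta_i\Delta_j\Delta_\ell g|\le\nu\,\delta_i\delta_\ell\quad(i<j<\ell).$$
*Then $g$ is an affine function plus a nonnegative combination of budget-additive functions with integer data.*

PROOF. We process the pairs $i<j$ in lexicographic order. Each step subtracts budget-additive functions so that $K_{ij}$ vanishes identically. With updated values of $\mu$ and $\nu$, we maintain the first hypothesis for unprocessed pairs and the second for all triples.

When we reach $(i,j)$, we have $\Delta_i\Delta_ag=0$ for every $a<j$ with $a\ne i$. So $K_{ij}$ depends only on the coordinates above $j$. For $j<\ell\le r+1$, let $K^{(\ell)}$ be its minimum over coordinates $j+1,\dots,\ell-1$. Then
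$$K_{ij}=K^{(r+1)}+\sum_{\ell=j+1}^rH_\ell,\qquad H_\ell=K^{(\ell)}-K^{(\ell+1)}.$$
Here $K^{(r+1)}$ is a nonnegative constant. The function $H_\ell$ depends only on coordinates $\ell,\dots,r$ and takes values in $[0,\nu\delta_i\delta_\ell]$.

For a given $\ell$, assign weight $1$ to $i$ and $j$, weight $2^a$ to each $a\ge\ell$, and weight $0$ to the rest. For $\sigma\subseteq\{\ell,\dots,r\}$, let
$$b_{\ell,\sigma}(A)=\min\{w(A),\,w(\sigma)+1\}.$$
Then $-\Delta_i\Delta_jb_{\ell,\sigma}$ is the indicator of $A\cap\{\ell,\dots,r\}=\sigma$. Subtract from $g$ the function
$$K^{(r+1)}\min\{1,|A\cap\{i,j\}|\}+\sum_{\ell,\sigma}H_\ell(\sigma)\,b_{\ell,\sigma}(A).$$
This makes $K_{ij}$ zero and does not affect earlier pairs.

The sum has at most $2^r$ terms. The second and third differences of each $b_{\ell,\sigma}$ are at most $2^r$ in absolute value. Any other pair or triple affected by $b_{\ell,\sigma}$ has smallest index at least $i$ and largest index at least $\ell$. So the hypotheses continue to hold with
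$$\mu\leftarrow\mu-4^r\nu,\qquad\nu\leftarrow(1+4^r)\nu .$$
The sum $\mu+\nu$ is unchanged, and $\nu$ grows in total by a factor of at most $(1+4^r)^{\binom r2}\le2^{r^3}$. Hence $\mu$ stays nonnegative. At the end all second differences vanish, so the remainder is affine. □

PROOF OF THEOREM 4.1. Let $L=\lceil13\cdot2^{r^3}/\epsilon\rceil$, and define
$$\varphi(d)=\frac1{2L}\sum_{k=1}^L(|d|-2^{-k})_+^2,\qquad f_C(S)=f_0(S)+(1-\epsilon)\varphi(d).$$
The function $f_C$ is nonnegative and symmetric, and it equals $f_0$ when $|d|\le2^{-L}$. Since $\varphi(1)\ge\frac12-\frac1L$, we have $f_C(C)\ge1-\epsilon$. Also $(\frac12+\epsilon)(1-\epsilon)>\frac12$. By Theorem 2.4, it remains to prove local representability, which includes submodularity.

Fix disjoint $S,T_1,\dots,T_r$, and let $g$ be the induced function on $[r]$. Adding $T_i$ increases $x+y$ by $s_i=|T_i|/n$ and changes $d$ by some $d_i$. Put $\delta_i=|d_i|\le s_i$, and number the blocks so that $\delta_1\le\dots\le\delta_r$.

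Almost everywhere, $\varphi''(z)$ equals $\omega(z)=\frac1L|\{k\in[L]:2^{-k}<|z|\}|\in[0,1]$. Let $z_0$ be the value of $d$ at the base set of a second difference. With $\xi,\xi'$ independent and uniform in $[0,1]$,
$$K_{ij}=s_is_j-(1-\epsilon)\,d_id_j\,\mathbf E\,\omega(z_0+\xi d_i+\xi'd_j)\ \ge\ \epsilon\,\delta_i\delta_j .$$

Now let $i<j<\ell$. If $\delta_j=0$, the third difference is zero. Otherwise fix $\xi$, so that $z=z_0+\xi d_i+\xi'd_j$ is uniform on an interval of length $\delta_j$. Any such variable satisfies $\mathbf E|z|^{-1/2}\le3\delta_j^{-1/2}$. Using $\log_2(1+t)\le2\sqrt t$, we get
$$L\,|\omega(z+d_\ell)-\omega(z)|\le1+\Big|\log_2\frac{|z+d_\ell|}{|z|}\Big|\le1+2\sqrt{\frac{\delta_\ell}{|z|}}+2\sqrt{\frac{\delta_\ell}{|z+d_\ell|}}.$$
The expectation of the right side is at most $1+12\sqrt{\delta_\ell/\delta_j}\le13\delta_\ell/\delta_j$. Hence $|\Delta_i\Delta_j\Delta_\ell g|\le\frac{13}L\delta_i\delta_\ell$. Lemma 4.2 applies with $\mu=\epsilon$ and $\nu=13/L$. □

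## 5. BEATING 1/2 FOR REPRESENTABLE FUNCTIONS

THEOREM 5.1. *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm, making $O(|N|^2)$ value queries, whose output $S$ satisfies the following for every representable $f$:*
$$\mathbf Ef(S)\ \ge\ \Big(\frac12+c\Big)\max_Tf(T)+\Big(\frac12-c\Big)\frac{f(\emptyset)+f(N)}2 .$$

**The algorithm.** Let $\theta\in(0,\frac14]$ be a sufficiently small absolute constant.

- Run the randomized double greedy algorithm of [2] in a uniformly random order.
- Sample a set $R$ containing each element independently with probability $\theta$. Order $N\setminus R$ uniformly at random.
- For $u$ before $v$ in this order, let $P$ consist of $R$ and the elements before $u$, and set
$$w_{uv}=f(P+u)+f(P+v)-f(P)-f(P+u+v)\ \ge0 .$$
- Run the Goemans–Williamson algorithm on these weights, obtaining $T\subseteq N\setminus R$.
- Return the best of $R\cup T$, $N\setminus T$ and the double greedy solution.

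The guarantee is invariant under adding a constant to $f$ and under positive scaling. So we assume $f(\emptyset)+f(N)=0$. Double greedy then obtains at least half the maximum [2], which settles the case where the maximum is $0$. Otherwise we scale the maximum to $1$. Let $C$ be an optimal set and $D=N\setminus C$.

We will take $c=\theta^{10}$. **For the rest of this section, assume that double greedy has expected value at most $\frac12+\theta^{10}$**, since otherwise we are done. All constants in $O(\cdot)$ are absolute.

### 5.1 When double greedy is tight

Let $F(p,q)$ be the expected value of a random set that contains elements of $C$ with probability $p$ and elements of $D$ with probability $q$, independently. Write $F_1,F_2$ for its partial derivatives, and put
$$\Gamma(p,q)=F(p,q)-(p+q-2pq).$$
By submodularity, $F$ and $\Gamma$ are concave in each variable separately. This subsection does not otherwise use representability.

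LEMMA 5.2. *We have $\Gamma(p,q)\ge-O(\theta^5)$ whenever $p\ge q$, and $\Gamma(p,q)\le O(\theta^5/q)$ whenever $0<q\le p\le1-q$.*

PROOF. Double greedy maintains $X\subseteq Y$, initially $\emptyset$ and $N$. For the next element $e$, let
$$a=f(e\mid X)_+,\qquad b=(f(Y-e)-f(Y))_+ .$$
It adds $e$ to $X$ with probability $a/(a+b)$ and otherwise removes $e$ from $Y$. If $a=b=0$, both marginals are zero; we then use a fair coin and read the fractions below as $0$. Let $Q=(C\cup X)\cap Y$.

As in [2], the step increases $f(X)+f(Y)$ by $\frac{a^2+b^2}{a+b}$ in expectation, and decreases $f(Q)$ by at most $\frac{ab}{a+b}$ in expectation. So the potential $f(X)+f(Y)+2f(Q)$ gains at least $\frac{(a-b)^2}{a+b}$. It starts at $2$ and ends with expectation at most $2+4\theta^{10}$.

Moreover $\mathbf E\sum_e(a+b)\le4$, because $\frac{a^2+b^2}{a+b}\ge\frac{a+b}2$ and $f(X)+f(Y)$ increases by at most $2$ in total. By Cauchy–Schwarz,
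$$\mathbf E\sum_e|a-b|\le4\theta^5.\tag{3}$$

Generate the order from independent uniform times in $[0,1]$. Let $x(t),y(t),o(t)$ be the expectations of $f(X),f(Y),f(Q)$ at time $t$. The expected increment of $f(X)-f(Y)$ in a step is $a-b$, and its final value is $0$. Therefore
$$2\le x+y+2o\le2+4\theta^{10},\qquad|x-y|\le4\theta^5.\tag{4}$$

Next, replace the decisions made up to time $t$ by fair coins, one at a time, starting from the last. Between $X$ and $Y-e$, every marginal value of $e$ lies in $[-b,a]$. So one replacement changes each of the three expectations by at most $\frac12\mathbf E|a-b|$. With $s=t/2$, (3) gives
$$|x(t)-F(s,s)|,\quad|y(t)-F(1-s,1-s)|,\quad|o(t)-F(1-s,s)|\ \le\ 2\theta^5.\tag{5}$$

*The diagonal.* Each undecided element is processed at rate $1/(1-t)$. Its expected contribution to $f(X)+f(Y)$ is at least $\max\{a,b\}-\frac12|a-b|$. By submodularity, the values $a$ of the undecided elements of $C$ sum to at least $f(Q)-f(X)$. Likewise, the values $b$ of the undecided elements of $D$ sum to at least $f(Q)-f(Y)$. Thus
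$$(x+y)'\ge\frac{2o-x-y}{1-t}-\xi(t),\qquad\text{where }\xi\ge0\text{ and }\int_0^1\xi\le2\theta^5 .$$
By (4), the function $z=1-x-y$ satisfies $z'\le-2z/(1-t)+\xi$, with $z(0)=1$. Hence $z(t)\le(1-t)^2+2\theta^5$, that is, $x+y\ge4s(1-s)-2\theta^5$. Together with (4) and (5), this gives, for $s\le\frac12$,
$$\Gamma(s,s)\ge-O(\theta^5),\qquad\Gamma(1-s,1-s)\ge-O(\theta^5),\qquad\Gamma(1-s,s)\le O(\theta^5).$$

*The antidiagonal.* Let $\phi(s)=F(1-s,s)$. For $s<\frac12$, concavity in each variable, followed by (4) and (5), gives
$$\phi'(s)\ge-\frac{2\phi(s)-F(s,s)-F(1-s,1-s)}{1-2s}\ge-\frac{4\phi(s)-2+8\theta^5}{1-2s}.$$
So $(4\phi-2+8\theta^5)/(1-2s)^2$ is nondecreasing. As $\phi(0)=1$, we obtain $\phi(s)\ge1-2s(1-s)-2\theta^5$. Equivalently, $\Gamma(1-s,s)\ge-2\theta^5$.

Every point with $p\ge q$ lies on a horizontal or vertical segment joining the diagonal to this half of the antidiagonal. Concavity gives the first claim. For the second, extrapolate the concave function $\Gamma(\cdot,q)$ from the bounds $\Gamma(1,q)\ge-O(\theta^5)$ and $\Gamma(1-q,q)\le O(\theta^5)$. □

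Now give the elements fresh independent uniform times $t_e\in[0,1]$, and define
$$S_q=\{u\in C:t_u\le\theta\}\cup\{v\in D:t_v\le q\}.$$
We identify the set $R$ of the algorithm with $S_\theta$. Let $I=[\theta/3,\theta/2]$.

COROLLARY 5.3. *Let $q\in I$. Then $F_1(\theta,q)=1-2q\pm O(\theta^3)$. Furthermore, let $\mathcal K$ be the relation code at $S_q$. Sample $T\subseteq N\setminus S_q$ elementwise so that $S_q\cup T$ has densities $p'\ge\theta$ on $C$ and $q'\ge q$ on $D$. If $p'\ge q'$, then*
$$\mathbf E\dim\mathcal K_T\le2(p'-\theta)(q'-q)+O(\theta^3).\tag{6}$$

PROOF. Lemma 5.2 gives $\Gamma(\theta,q)\le O(\theta^4)$. Compare this with the lower bounds at $(q,q)$, $(1,q)$ and $(\theta,0)$. Concavity yields $|\Gamma_1(\theta,q)|=O(\theta^3)$ and $\Gamma_2(\theta,q)\le O(\theta^3)$. By (1), the left side of (6) equals
$$(p'-\theta)F_1(\theta,q)+(q'-q)F_2(\theta,q)+F(\theta,q)-F(p',q').$$
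The polynomial $p+q-2pq$ contributes $2(p'-\theta)(q'-q)$ to this expression, and $\Gamma$ contributes at most $O(\theta^3)$. □

### 5.2 Extracting a graph

LEMMA 5.4. *Jointly with $R$, one can sample a code $\mathcal K$ and a graph code $\mathcal G$ on $N\setminus R$ such that:*

1. *the function $T\mapsto f(R\cup T)+\dim\mathcal K_T$ is affine;*
2. *every edge of $\mathcal G$ joins $C$ to $D$;*
3. *$\mathbf E\operatorname{dist}(\mathcal K,\mathcal G)=O(\sqrt\theta)$ and $\mathbf E\dim\mathcal G=2\pm O(\sqrt\theta)$.*

PROOF. We work with the relation code $\mathcal K$ at $S_q$, for $q\in I$, and move to $R$ at the end.

**A closure operator.** For a subspace $Z\subseteq V$, define
$$\rho(Z)=\sum_{u\in C}\dim\big((V_u+Z)/Z\big),\qquad\Psi(Z)=\dim Z+(1-\theta)\rho(Z).$$
The function $\dim(V_u\cap Z)$ is supermodular in $Z$, so
$$\Psi(Z+Z')+\Psi(Z\cap Z')\le\Psi(Z)+\Psi(Z').$$
Hence $\Psi$ has a largest minimizer $\operatorname{cl}(U)$ among the subspaces containing a given $U$.

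If $U\subseteq U'$, then $\operatorname{cl}(U)\cap\operatorname{cl}(U')$ contains $U$. The same inequality gives $\Psi(\operatorname{cl}(U)+\operatorname{cl}(U'))\le\Psi(\operatorname{cl}(U'))$, so $\operatorname{cl}(U)\subseteq\operatorname{cl}(U')$. It follows that
$$\operatorname{cl}(U+V_v)=\operatorname{cl}(\operatorname{cl}(U)+V_v).\tag{7}$$

**The closure adds little.** Fix $q\in I$. Put $U=V_{S_q}$ and $Z=\operatorname{cl}(U)$, and let $\sigma_e=\dim(W_e\cap(Z/U))$ for $e\notin S_q$. In the rest of the proof, $u$ ranges over $C\setminus S_q$ and $v$ over $D\setminus S_q$.

We have $\rho(U)-\rho(Z)=\sum_u\sigma_u$. The inequality $\Psi(Z)\le\Psi(U)$ and (2) give
$$\dim(Z/U)\le(1-\theta)\sum_u\sigma_u,\qquad\sum_u\sigma_u\le\dim\mathcal K_{C\setminus S_q}+\dim(Z/U).$$
So both $\dim(Z/U)$ and $\sum_u\sigma_u$ are at most $\theta^{-1}\dim\mathcal K_{C\setminus S_q}$. By (6) with $(p',q')=(1,q)$,
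$$\mathbf E\dim(Z/U)=O(\theta^2),\qquad0\le\mathbf E[\rho(U)-\rho(Z)]=O(\theta^2).\tag{8}$$

Next take $(p',q')=(\theta,\theta)$ in (6). The corresponding set $T$ contains each $v$ with probability at least $\theta/2$, and $\mathbf E\dim\mathcal K_T=O(\theta^3)$. Then (2) and (8) give
$$\mathbf E\sum_v\sigma_v=O(\theta).\tag{9}$$

**The effect of one more element.** Define
$$Z^v=\operatorname{cl}(Z+V_v),\qquad a_v=\dim\big(Z^v/(Z+V_v)\big),\qquad m_v=\rho(Z)-\rho(Z^v).$$
By (7), adding $v$ to $S_q$ changes $\dim(Z/U)$ by $a_v-\sigma_v$ and changes $\rho(Z)$ by $-m_v$. Therefore
$$\frac d{dq}\mathbf E\dim(Z/U)=\frac{\mathbf E\sum_v(a_v-\sigma_v)}{1-q},\qquad-\frac d{dq}\mathbf E\rho(Z)=\frac{\mathbf E\sum_vm_v}{1-q}.\tag{10}$$

We have $\mathbf E\rho(U)=(1-\theta)\big(F_1(\theta,q)-\sum_{e\in C}c_e\big)$. By Corollary 5.3 and (8), $\mathbf E\rho(Z)$ decreases across $I$ by $2(1-\theta)|I|\pm O(\theta^2)$.

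From now on let $q$ be uniform in $I$. Integrate (10) over $I$, divide by $|I|=\theta/6$, and use (8) and (9). This gives
$$\mathbf E\sum_va_v=O(\theta),\qquad\mathbf E\sum_vm_v\ge2-O(\theta).\tag{11}$$

**Constructing the edges.** Let a bar denote the image in $V/Z$, and put $H_{uv}=\bar V_u\cap\bar Z^v$. Then $\sum_u\dim H_{uv}=m_v$. The preimage $Z'$ of $\sum_uH_{uv}$ satisfies $\rho(Z)-\rho(Z')\ge m_v$ and $\Psi(Z')\ge\Psi(Z)$. Hence
$$\dim\sum_uH_{uv}\ge(1-\theta)m_v .$$

Write $\bar Z^v=\bar V_v\oplus A_v$, so that $\dim A_v=a_v$. Let $p_v$ be the projection onto $\bar V_v$ along $A_v$. Choose subspaces $L_{uv}\subseteq H_{uv}$ such that $p_v$ maps $\bigoplus_uL_{uv}$ isomorphically onto $p_v(\sum_uH_{uv})$. Then
$$\sum_u\dim L_{uv}\ge(1-\theta)m_v-a_v .$$

Fix linear sections $\iota_e:\bar V_e\to W_e$ of the quotient maps. For $z\in L_{uv}$, form the word with entry $\iota_uz$ at $u$ and entry $-\iota_vp_vz$ at $v$. These words form a space $\mathcal G_0^{uv}$. For each $v$, the projection $\pi_v$ is injective on $\bigoplus_u\mathcal G_0^{uv}$. So the sum $\mathcal G_0$ of all these spaces is direct. Let $M_0=\dim\mathcal G_0$.

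Modulo $Z$, the entries of any word in $\mathcal G_0$ sum to a vector of $\sum_vA_v$. Hence $\mathcal G_0\cap\mathcal K$ has codimension at most
$$\eta=\dim(Z/U)+\sum_va_v$$
in $\mathcal G_0$. By (8) and (11), $\mathbf E\eta=O(\theta)$ and $\mathbf EM_0\ge2-O(\theta)$. By (6) at $(1,1)$, $\mathbf E\dim\mathcal K\le2+O(\theta^3)$. Since $M_0\le\dim\mathcal K+\eta$, we conclude that
$$\mathbf EM_0=2\pm O(\theta),\qquad\mathbf E\operatorname{dist}(\mathcal K,\mathcal G_0)\le\mathbf E[\dim\mathcal K-M_0+2\eta]=O(\theta).\tag{12}$$

**Independence at the other endpoint.** Let $\nu_u=\sum_v\dim L_{uv}-\dim\sum_vL_{uv}$, and let $\nu=\sum_u\nu_u$. Sample $T$ by keeping each element of $N\setminus S_q$ with probability $t=1-\sqrt\theta$.

For $u\in T$, all of $\bigoplus_{v\in T}\mathcal G_0^{uv}$ is supported in $T$. For $u\notin T$, the words of this space that vanish at $u$ are supported in $T$. They form a space of dimension at least $\nu_u-\sum_{v\notin T}\dim L_{uv}$. Therefore
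$$\mathbf E\big[t^2M_0+\sqrt\theta\,\nu-\theta M_0\big]\le\mathbf E\dim(\mathcal G_0)_T\le\mathbf E[\dim\mathcal K_T+\eta]\le2t^2+O(\theta).$$
The last step is (6) with $p'=\theta+t(1-\theta)$ and $q'=q+t(1-q)$. By (12), $\mathbf E\nu=O(\sqrt\theta)$.

For each $u$, shrink the spaces $L_{uv}$ until they are independent, keeping their sum. This removes total dimension $\nu$ and leaves a graph code $\mathcal G$ satisfying items 2 and 3.

**Moving to $R$.** Delete the coordinates in $B=R\setminus S_q$ from all words. The new code $\mathcal K$ has dimension $\dim\mathcal K_{T\cup B}-\dim\mathcal K_B$ on $T$, in terms of the old one. By (1), it satisfies item 1.

Deleting coordinates does not increase the distance between the codes. Finally, discard the edges of $\mathcal G$ that met $B$. Given $q$ and $S_q$, each $v$ lies in $B$ with probability at most $\theta$. So these edges have expected weight $O(\theta)$, and item 3 still holds. □

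### 5.3 Reading the graph from value queries

The next lemma applies to arbitrary codes. Its bound does not depend on the number of coordinates.

LEMMA 5.5. *Let $\mathcal G$ be a graph code with weights $g$ and dimension $M$. Let $\mathcal K$ be a code at distance $\gamma$ from it, and write $\kappa(T)=\dim\mathcal K_T$. Order the coordinates uniformly at random, and let $P_u$ be the set of those before $u$. For $u$ before $v$, put*
$$w_{uv}=\kappa(P_u+u+v)-\kappa(P_u+v)-\kappa(P_u+u)+\kappa(P_u).$$
*Then $\sum w_{uv}\le M+\gamma$ and $\mathbf E\|w-g\|_1\le3\gamma+8\sqrt{\gamma M}$.*

PROOF. Telescoping first over $u$ and then over $v$ gives
$$\sum w_{uv}=\dim\mathcal K-\sum_v\kappa(\{v\})\le M+\gamma.$$

Let $\mathcal L=\mathcal K\cap\mathcal G$. For a set $P$ avoiding $u$ and $v$, let $b_{uv}(P)$ be the codimension in $\mathcal G^{uv}$ of
$$\mathcal G^{uv}\cap(\mathcal L+\mathcal G_{P+u}+\mathcal G_{P+v}).\tag{13}$$
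Also define
$$Q_u=\pi_u\big((\mathcal K+\mathcal G)_{P_u+u}\big),\qquad d_{uv}=\dim(\pi_u\mathcal G^{uv}\cap Q_u).$$
We claim that, for $u$ before $v$,
$$w_{uv}\ge g_{uv}-b_{uv}(P_u)-d_{uv}.\tag{14}$$

Write $P=P_u$. By rank–nullity, $w_{uv}=\dim\pi_u\mathcal K_{P+u+v}-\dim\pi_u\mathcal K_{P+u}$. Since $\pi_u\mathcal K_{P+u}\subseteq Q_u$, this is at least the dimension of $\pi_u\mathcal K_{P+u+v}$ modulo $Q_u$.

A word $z$ in (13) can be written as $z'+z''$, with $z'\in\mathcal L$ and $z''\in\mathcal G_{P+u}+\mathcal G_{P+v}$. Then $z'\in\mathcal K_{P+u+v}$ and $\pi_uz''\in Q_u$. So, modulo $Q_u$, the space $\pi_u\mathcal K_{P+u+v}$ contains the projection of (13). As $\pi_u$ is injective on $\mathcal G^{uv}$, this proves (14).

*The terms $d_{uv}$.* For fixed $u$, the spaces $\pi_u\mathcal G^{uv}$ are independent, and those with $v\in P_u$ lie in $Q_u$. Hence
$$\sum_{v\text{ after }u}d_{uv}\le\dim Q_u-\sum_{v\in P_u}g_{uv}.$$
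By rank–nullity, the dimensions of the $Q_u$ sum to $\dim(\mathcal K+\mathcal G)$. Thus $\sum d_{uv}\le\dim(\mathcal K+\mathcal G)-M\le\gamma$.

*The terms $b_{uv}$.* List the pairs in order of their later endpoint, and add the spaces $\mathcal G^{uv}$ to $\mathcal L$ in this order. Suppose $u$ is before $v$, and let $P=P_v-u$. Every pair listed before $\{u,v\}$ lies in $P+u$ or in $P+v$. So $b_{uv}(P_v-u)$ is at most the increase in dimension at this step, and
$$\sum b_{uv}(P_v-u)\le\dim(\mathcal G/\mathcal L)\le\gamma.\tag{15}$$

Let $h(t)=\sum_{\{u,v\}}\mathbf E\,b_{uv}(P)$, where $P$ contains each other coordinate independently with probability $t$. This function is nonincreasing and at most $M$. Generate the order from independent uniform times. The later time of a pair has density $2t$, so (15) gives $\int_0^12t\,h(t)\,dt\le\gamma$. Hence $h(t)\le\gamma/t^2$. The earlier time has density $2(1-t)$, so
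$$\mathbf E\sum b_{uv}(P_u)\le2\int_0^1\min\{M,\gamma/t^2\}\,dt\le4\sqrt{\gamma M}.$$

By (14), $\mathbf E\sum(g_{uv}-w_{uv})_+\le\gamma+4\sqrt{\gamma M}$. The lemma follows from the identity $\|w-g\|_1=2\sum(g_{uv}-w_{uv})_++\sum w_{uv}-M$. □

### 5.4 Rounding

We use the following form of the Goemans–Williamson guarantee [8]. Suppose a graph has total weight $W$ and some bipartition leaves weight at most $\Delta$ uncut. Then their polynomial-time algorithm leaves expected weight at most $\sqrt{\Delta W}+\theta W$ uncut.

To see this, solve the semidefinite program to additive accuracy $\theta^2W$. A random hyperplane fails to separate unit vectors $a,b$ with probability at most $\sqrt{(1+\langle a,b\rangle)/2}$. Cauchy–Schwarz then gives the bound.

PROOF OF THEOREM 5.1. Take $\mathcal K$ and $\mathcal G$ from Lemma 5.4, with $\gamma=\operatorname{dist}(\mathcal K,\mathcal G)$ and $M=\dim\mathcal G$. Given $R$, the algorithm's order on $N\setminus R$ is independent of these codes. By item 1 of that lemma, the algorithm's weights are exactly those of Lemma 5.5.

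Put $\Delta=\|w-g\|_1$ and $W=\sum w_{uv}$. The two lemmas and Cauchy–Schwarz give $\mathbf EW=O(1)$ and $\mathbf E\Delta=O(\theta^{1/4})$.

The bipartition $(C,D)$ cuts every edge of $g$, so it leaves $w$-weight at most $\Delta$ uncut. Let $\Lambda$ be the $g$-weight left uncut by the algorithm's set $T$. Then
$$\mathbf E\Lambda\le\mathbf E\big[\sqrt{\Delta W}+\theta W+\Delta\big]=O(\theta^{1/8}).$$

Write $T'=N\setminus(R\cup T)$. Using item 1 again,
$$\begin{aligned}f(R\cup T)+f(N\setminus T)&=f(R)+f(N)+\dim\mathcal K-\dim\mathcal K_T-\dim\mathcal K_{T'}\\&\ge f(R)+f(N)+M-\Lambda-3\gamma .\end{aligned}$$
By Lemma 5.2, both $\mathbf Ef(R)=F(\theta,\theta)$ and $f(N)=F(1,1)$ are at least $-O(\theta^5)$. So the better of the two sets has expected value at least $1-O(\theta^{1/8})$. For a small enough absolute constant $\theta$, this exceeds $\frac12+\theta^{10}$. □

## 6. WELFARE MAXIMIZATION FOR TWO AGENTS

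Two agents have nonnegative monotone valuations $v_1,v_2$. The goal is to maximize $f(S)=v_1(S)+v_2(N\setminus S)$.

COROLLARY 6.1. *For representable valuations, a randomized polynomial-time algorithm using value queries achieves expected ratio $\frac34+\frac c2$. For fixed $r$ and $\epsilon>0$, a $(\frac34+\epsilon)$-approximation for two identical $r$-locally representable valuations needs exponentially many value queries. For succinct valuations of the latter kind, it is impossible in polynomial time unless $NP=RP$.*

PROOF. Let $\mathcal K$ be the relation code of $v_2$ at $\emptyset$. By (1), $v_2(N\setminus S)$ is an affine function plus $\dim\mathcal K-\dim\mathcal K_{N\setminus S}$. This difference is the dimension of the sum, over $e\in S$, of the annihilators of $\mathcal K_{N-e}$ in the dual of $\mathcal K$. So $f$ is representable. Monotonicity gives $f(\emptyset)+f(N)\ge\max_Tf(T)$, and Theorem 5.1 yields the first claim.

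For the hardness claims, take $f_C$ from the proof of Theorem 4.1. Give both agents the valuation
$$v(S)=\tfrac12\big(f_C(S)+|S|/n\big),$$
which is $r$-locally representable. Since $\varphi(d)\le d^2/2$, every singleton has $f_C(\{e\})\le1/n$. By symmetry and submodularity, every marginal value of $f_C$ is at least $-1/n$. Hence $v$ is monotone.

The welfare of the allocation $(S,N\setminus S)$ is $1+f_C(S)$, so the optimum is at least $2-\epsilon$. A $(\frac34+\epsilon)$-approximation obtains welfare above $\frac32$ with constant probability. It therefore finds a set with $f_C(S)>\frac12$, and Theorem 2.4 applies. □
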